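# Sharp Bounds on the Adversarial Growth Function of Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal attack on a ReLU network moves an input to a point where each neuron is active, inactive, or at its kink. Awasthi, Frank and Mohri named the number of patterns produced in this way the $\epsilon$-adversarial growth function. We ask how large it is for a typical network.

A random bias-free network with $n$ hidden neurons on $\mathbb R^d$ has $\Theta(n^{d-1})$ activation patterns. We show that optimal $\ell_2$ attacks of fixed radius reach $\Theta(n^{d/2-1/4})$ of them in expectation. More generally, for fixed $d$, we determine the exponent for every $\ell_r$ norm, together with the dependence on $\epsilon$. There is a phase transition at $r=(6d-8)/(4d-5)$. Our bounds match up to constants for every other $r$, and up to logarithms at the transition. For $3/2<r<\infty$, most patterns come from examples whose adversarial margin is nearly zero. The examples with a substantial margin reach only the square root of the total number.

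## 1 Introduction

The robust loss of a network depends only on its values at optimal attacks. Awasthi, Frank and Mohri (2020) described these attacks, for one hidden layer, through the signs of the neurons at the attacked point. They defined the $\epsilon$-adversarial growth function as the number of sign patterns induced by a sample, and used it in a bound on adversarial Rademacher complexity. They also suggested that optimality makes this number much smaller than the ordinary count, of order $n^{O(1/\epsilon^2)}$ under suitable assumptions.

We study the average-case question behind this suggestion. As the input ranges over a whole ball, how many patterns of a typical network does an optimal adversary ever visit?

**Our Contributions.** We answer this question for random weights, every $r\in[1,\infty]$ and every fixed dimension. Put $\lambda=\max(2,\epsilon\sqrt n)$.

- For $\ell_2$ attacks, and for every finite $r$ above a critical value, the expected fraction of patterns visited has order $\lambda^{-(d-3/2)}$.
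- Below the critical value, the fraction has order $\lambda^{-(d-1)(r-1)/(2-r)}$.
- For $\ell_1$ and $\ell_\infty$ attacks, the fraction is bounded below by a constant.

Thus optimality brings a polynomial saving exactly when $1<r<\infty$. The remaining exponent still grows linearly with $d$, even for $r=2$ and $\epsilon=1/2$. A bound of the form $n^{O(1/\epsilon^2)}$ therefore fails for random networks.

**Comparison with Prior Work.** Awasthi et al. (2020) analyze adversarial shattering for orthogonal hidden weights and unit output weights. To our knowledge, the only earlier general bound on the growth function in terms of the width is the count $O(n^{d-1})$ of all patterns (see Cover, 1965). Later complexity bounds use covering numbers instead (Mustafa et al., 2022; Xiao et al., 2022, 2024). Hanin and Rolnick (2019) study linear regions of random networks without an adversary. Daniely and Schacham (2020), Bartlett et al. (2021) and Montanari and Wu (2022) attack a random network at a fixed input.

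The closest mathematical precedent concerns convex hulls of integrated processes on the line. Sinai (1992) proved that the regular points of the Burgers equation with Brownian data have dimension $1/2$. Dembo et al. (2013) gave the corresponding sharp estimate for integrated random walks, and Molchan (2017) treated fractional Brownian data. We borrow from Molchan the idea of bounding a contact probability through stationarity and the range of supporting slopes. Our sign-flipping step is a discrete relative of the change of measure in Aurzada and Dereich (2013).

These precedents suggest the square-root count $n^{(d-1)/2}$. The additional factor $n^{1/4}$ and the transition in $r$ have other causes, namely the homogeneity of the network and the shape of the attack ball.

## 2 Notation and Preliminaries

Let $d\ge2$ and $k=d-1$. We write $|\cdot|$ for the Euclidean norm, $B_r$ for the unit $\ell_r$ ball, $r^*$ for the conjugate exponent, and $h(p)=\|p\|_{r^*}$. For a unit vector $\theta$, $P_\theta$ is the orthogonal projection onto $\theta^\perp$. Integrals in $d\theta$ use the uniform probability measure on the sphere.

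**Random networks.** Let
$$f(z)=\sum_{j=1}^n u_j(w_j\cdot z)_+ .$$
All weights are independent. The $u_j$ share a symmetric law and the $w_j$ share a rotation-invariant law. Both laws are fixed, have no atom at zero, and have all moments finite. Gaussian weights are an example. Rescaling a layer changes no attack or pattern. By absorbing $|u_j|$ into $w_j$, we assume that the $u_j$ are uniform signs.

**The growth function.** An *optimal attack* at $(x,y)$, where $y=\pm1$, is a minimizer $z$ of $yf$ over $x+\epsilon B_r$. Its *pattern* is $(\operatorname{sgn}(w_j\cdot z))_{j\le n}\in\{-1,0,1\}^n$. Let $\Pi$ be the number of patterns of optimal attacks over all $|x|\le1$ and $y=\pm1$. This is the growth function of Awasthi et al. (2020, Definition 1), maximized over samples in the unit ball. In case of ties we count all minimizers, although our proofs also apply to any measurable tie-breaking rule.

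The natural size of $f$ is $\sqrt n$. We write $\Pi_\tau$ for the number of patterns of those optimal attacks that satisfy $|f(z)|\ge\tau\sqrt n$.

We assume throughout that $\epsilon B_r\subseteq\frac12B_2$. For $r\le2$, this means $\epsilon\le1/2$. Constants $c,C>0$, including those implicit in $\asymp$, may depend on $d$, $r$ and the weight laws, but not on $n$, $\epsilon$, $\tau$ or $\theta$. The width $n$ is assumed larger than such a constant.

## 3 Adversarial Growth Function of a Random Network

Our main result is the following.

**Theorem 1.** *Let $r_d=\frac{6d-8}{4d-5}$ and $\lambda=\max(2,\epsilon\sqrt n)$. For $r\neq r_d$,*
$$\mathbb E\,\Pi\asymp n^{d-1}\lambda^{-\gamma},\qquad
\gamma=\begin{cases}(d-1)\dfrac{r-1}{2-r}&\text{if }1\le r<r_d,\\[6pt] d-\dfrac32&\text{if }r_d<r<\infty,\\[4pt] 0&\text{if }r=\infty.\end{cases}$$
*For $r=r_d$, both bounds hold with $\gamma=d-\frac32$, up to a factor $(\log\lambda)^{d-1}$.*

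The critical value is $4/3$ in the plane and increases to $3/2$ with the dimension. For example, a planar network has $4n$ nonzero patterns, and Euclidean attacks with $\epsilon\ge n^{-1/2}$ reach on average $\Theta(n^{3/4}\epsilon^{-1/2})$ of them. The next theorem shows which examples produce these patterns.

**Theorem 2.** *For $\frac32<r<\infty$ and $\lambda^{-1/2}\le\tau\le1$,*
$$\mathbb E\,\Pi_\tau\asymp\frac1\tau\Big(\frac n\lambda\Big)^{d-1}.$$

For constant $\tau$ and $\epsilon$, this is $n^{(d-1)/2}$. For $\tau=K\lambda^{-1/2}$, it is only an $O(1/K)$ fraction of $\mathbb E\,\Pi$. Hence the growth function is dominated by examples whose attack ends very near the decision boundary.

### 3.1 Proof sketch of Theorem 1

We first explain the exponents informally. The proofs occupy Section 4 and the appendices. For $1<r<\infty$, set
$$\alpha=(r^*-2)_+,\qquad \omega=1-\frac1{2k}.$$

An input and its attack are related by $x=z+\epsilon\nabla h(p)$, where $p$ is a subgradient of $f$ at $z$. An activation region has angular width about $1/n$. At its boundary, a gradient of size $\sqrt n$ jumps by about $1$. Consider a region in direction $\theta$ whose gradient has direction $\nu$. The inputs drawn to it should have volume about
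$$n^{-k}\det\big(I+\lambda P_\theta\nabla^2h(\nu)P_\theta\big).$$
The number of regions visited should be the average reciprocal of this volume.

For $r=2$, the determinant equals $(1+\lambda)^{k-1}(1+\lambda(\theta\cdot\nu)^2)$. Its average reciprocal has order $\lambda^{-(k-1/2)}$, and comes mainly from $|\theta\cdot\nu|\lesssim\lambda^{-1/2}$, where $f$ is small. For $r<2$, the determinant is bounded when $\nu$ is within $\lambda^{-1/\alpha}$ of a coordinate axis. These directions contribute $\lambda^{-k/\alpha}$. The two contributions agree when $\alpha\omega=1$, which is the equation $r=r_d$.

## 4 Locating Optimal Attacks

### 4.1 Regularity of a random network

Decompose $f(z)=f_0(z)+\ell\cdot z$, where
$$f_0(z)=\tfrac12\sum_ju_j|w_j\cdot z|,\qquad \ell=\tfrac12\sum_ju_jw_j .$$
Let $\mathcal H$ be the $\sigma$-field generated by the $u_j$ and the unordered pairs $\{w_j,-w_j\}$. It determines $f_0$. Conditionally on $\mathcal H$, the vector $\ell$ is a sum with independent uniform signs.

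Put $L=1+\operatorname{Lip}(f_0)/\sqrt n$. Each coordinate of $\nabla f_0$ is a Rademacher process indexed by halfspaces, which form a VC class. Given the $w_j$, its supremum therefore has $L^N$ norm at most $C_N(\sum_j|w_j|^2)^{1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Hence $\mathbb EL^N\le C_N$ for every $N$.

Fix a unit vector $\theta$ and an orthonormal basis $b_1,\dots,b_k$ of $\theta^\perp$, chosen measurably in $\theta$. Let $\hat w_j=\pm w_j/|w_j|$ be oriented so that $\hat w_j\cdot\theta\ge0$, and let $c_0>0$ be a median of $|w_j|$. For $R\ge0$ and $b\in\{\pm b_1,\dots,\pm b_k\}$, define
$$J(R)=\{j:\hat w_j\cdot\theta\le R/n\},\qquad M(R)=\sum_{j\in J(R)}(1+|w_j|),$$
$$J_b(R)=\big\{j\in J(R)\setminus J(1):\ |P_\theta\hat w_j-b|\le\tfrac1{2k},\ |w_j|\ge c_0\big\}.$$
The $2k$ sets $J_b(R)$ are disjoint. A *scale* is a number $R=n2^{-i}\ge2$, with $i\geq 0$ an integer. It is *regular* if, for all $b$,
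$$M(R)\le C_1R,\qquad |J_b(R)|\ge R/C_1,\qquad\Big|\sum_{j\in J_b(R)}u_j\Big|\le R^{2/3}.$$

A given neuron belongs to each of these sets with probability $\asymp R/n$. By Rosenthal's inequality, each of the three sums deviates from its mean by $O_N(\sqrt R)$ in $L^N$. For a suitable $C_1$, we therefore have
$$\mathbb P(R\text{ is irregular})\le C_NR^{-N}\quad\text{for every }N.\tag1$$

Let $T=T(\theta)$ be the smallest scale such that all scales $R\ge T$ are regular. Set $T=2n$ if the scale $n$ is irregular. If $T\ge4$, then $T/2$ is an irregular scale, so all moments of $T$ are bounded. Both $T$ and $L$ are $\mathcal H$-measurable. Finally, let $D_\theta$ be the set of unit vectors within distance $1/n$ of $\theta$.

**Lemma 1.**

(a) *If $T\le n$, then $M(R)\le C(T+R)$ for all $R\ge0$.*

(b) *At most $CT^d$ patterns occur in $D_\theta$.*

(c) *If a unit vector $z$ has the pattern of a point of $D_\theta$, then $|P_\theta z|\le CT/n$.*

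**Lemma 2.** *There are a constant $\rho_0$ and an event $\Omega\in\mathcal H$, with $\mathbb P(\Omega^c)\le C_Nn^{-N}$ for every $N$, on which the following hold.*

(a) *For all $a\in\mathbb R^d$ and $\rho\ge1$,*
$$\mathbb P(|\ell-a|\le\rho\mid\mathcal H)\le C\rho^dn^{-d/2}\exp\big(-c(|a|-\rho)_+^2/n\big).$$

(b) *For every $H$, all $n\ge n_0(H)$ and all $|a|\le H\sqrt n$,*
$$\mathbb P(|\ell-a|\le\rho_0\mid\mathcal H)\ge c_Hn^{-d/2}.$$

Both lemmas are proved in Appendix A.

### 4.2 Contact with a paraboloid

Let $U\subseteq\theta^\perp$ be a subspace, and let $A$ be a quadratic form on $U$ with $A(\xi)\ge\sqrt n|\xi|^2$. We identify $A$ with its symmetric operator and put $\Delta(A)=\det(A/n)$, with $\Delta(A)=1$ if $U=\{0\}$. Note that $\Delta(A)\ge n^{-k/2}$.

Let $\mathcal C(A,t)\in\mathcal H$ be the event that, for some vector $p$,
$$f_0(\theta+\xi)\ge f_0(\theta)+p\cdot\xi-A(\xi)-t\big(|\xi|+\tfrac1n\big)\qquad\text{for all }\xi\in U.$$

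**Proposition 1.** *For all deterministic $U$ and $A$ as above, and all $N,K\ge1$,*
$$\mathbb E\big[(TL)^N\mathbf 1_{\mathcal C(KTLA,\,KT)}\big]\le C_{N,K}\,\Delta(A).$$

The proof is in Appendix B. We need uniformity in $A$ because attacks near the decision boundary give very anisotropic forms.

### 4.3 Probability that a direction is attacked

Since $f$ and $-f$ have the same law, we take $y=1$ from now on. If a Lipschitz function has a minimum over a closed convex set at $z$, then some element $p$ of its generalized gradient at $z$ defines a linear function with a minimum over that set at $z$ (Clarke, 1983, Section 2.4). For an optimal attack, we call $p$ a *multiplier*.

A multiplier has the form $\sum_jt_ju_jw_j$, where $t_j\in[0,1]$, with $t_j=1$ for active neurons and $t_j=0$ for inactive ones. Thus $p\cdot z=f(z)$. Also $|p-\ell|\le\operatorname{Lip}(f_0)$. For $1<r<\infty$ and $p\ne0$,
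$$x=z+\epsilon s,\qquad s=\nabla h(p),\qquad \operatorname{sgn}(s_i)|s_i|^{r-1}=p_i/h(p).\tag2$$
If $z/|z|\in D_\theta$, only neurons in $J(1)$ contribute to $p-\nabla f(\theta)$. Therefore
$$|p-\nabla f(\theta)|\le M(1),\qquad|(p-\nabla f(\theta))\cdot\theta|\le M(1)/n.\tag3$$

Let $X(\theta)$ indicate that $D_\theta$ contains the direction of a nonzero optimal attack. Define $X_\tau(\theta)$ in the same way, using only attacks with $|f(z)|\ge\tau\sqrt n$. Set
$$\Phi=\int_0^1\min(1,\lambda^{-1}t^{-\alpha})^\omega\,dt\asymp\begin{cases}\lambda^{-\omega}&\text{if }r>r_d,\\ \lambda^{-\omega}\log\lambda&\text{if }r=r_d,\\ \lambda^{-1/\alpha}&\text{if }r<r_d.\end{cases}$$

**Proposition 2.** *For $1<r<\infty$ and every $N\geq 1$,*
$$\int\mathbb E[T^NX]\,d\theta\le C_N\Phi^k.$$
*Under the assumptions of Theorem 2, also $\int\mathbb E[T^NX_\tau]\,d\theta\le C_N\lambda^{-k}/\tau$.*

The proof is in Appendix C. Every direction lies in $D_\theta$ for a set of $\theta$ of measure $\asymp n^{-k}$. Lemma 1(b) therefore gives
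$$\mathbb E\,\Pi\le1+Cn^k\int\mathbb E[T^dX]\,d\theta,$$
and likewise for $\Pi_\tau$. This proves the upper bounds in Theorems 1 and 2 for $1<r<\infty$. For $r\in\{1,\infty\}$, the upper bound is the total number of patterns. The lower bounds are proved in Appendix D.

## 5 Conclusion

We determined the order of the expected adversarial growth function of a random one-hidden-layer network for every $\ell_r$ attack, apart from a logarithmic factor at one value of $r$. Curved attack balls remove all but a polynomially small fraction of the patterns. The patterns that remain come mainly from small margins, or from the tips of the ball when $r$ is close to $1$.

Our constants depend on $d$, so the regime in which $d$ grows with $n$ remains open. The Rademacher bound of Awasthi et al. (2020) also involves a maximum over networks and a count of partitions of the sample, which we have not bounded from above. It would be interesting to know whether the exponents found here survive adversarial training.

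## A Regularity Estimates [Proofs of Lemmas 1 and 2]

*Proof of Lemma 1.* (a) For $R\le n$, compare with the first scale at or above $\max(R,T)$. For $R>n$, use $M(R)=M(n)$.

(b) Only neurons in $J(1)$ can vanish on $D_\theta$, and $|J(1)|\le CT$. An arrangement of $m$ hyperplanes in $\mathbb R^d$ has at most $C(1+m)^d$ sign patterns.

(c) We may assume $T\le n$. Choose $b$ with $b\cdot z\le-|P_\theta z|/\sqrt k$, and take $j\in J_b(T)$. The function $z'\mapsto\hat w_j\cdot z'$ is positive on $D_\theta$, and hence at $z$. Thus
$$0<\hat w_j\cdot z\le\frac Tn-\Big(\frac1{\sqrt k}-\frac1{2k}\Big)|P_\theta z|.\qquad\square$$

*Proof of Lemma 2.* We use Esseen's Fourier method. Divide the neurons into two halves. Let $\Omega$ be the event that $\sum_j|w_j|^4\le Cn$ and that, in each half, $\sum_j w_jw_j^\top\mathbf 1\{|w_j|\le c_0\}\succeq cnI$. Its probability is as claimed, by Rosenthal's inequality. On $\Omega$, each half of $\ell$ has conditional characteristic function $\prod_j\cos(\zeta\cdot w_j/2)$. Its modulus is at most $e^{-cn|\zeta|^2}$ for $|\zeta|\le1/c_0$.

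For large $\rho_0$, there are Schwartz functions $\varphi_-\le\mathbf 1_{\rho_0B_2}\le\varphi_+$ with positive integrals and Fourier transforms supported in $|\zeta|\le1/c_0$. To construct them, take a real Schwartz function $\chi$ with compact spectrum and $|\chi|\le\chi(0)=1$. The functions $(1-|x|^2)\chi(Kx)^2$ and $2\chi(x/K)^2$, for large $K$, work after a dilation.

Fourier inversion with $\varphi_+$, followed by a covering argument, shows that each half lies in any given ball of radius $\rho\ge1$ with probability at most $C\rho^dn^{-d/2}$. If $|\ell-a|\le\rho$, one half has norm at least $(|a|-\rho)_+/2$. Apply Hoeffding's inequality to that half and the small-ball bound to the other. This proves (a).

For (b), the matrix $\Sigma=\frac1{4n}\sum_jw_jw_j^\top$ has eigenvalues in $[c,C]$. By the fourth-moment bound, the characteristic function of $\ell/\sqrt n$ is $e^{-\zeta^\top\Sigma\zeta/2}+o(1)$, uniformly on $\Omega$ and on bounded sets of $\zeta$. It is dominated by $e^{-c|\zeta|^2}$ for $|\zeta|\le\sqrt n/c_0$. Inversion gives, uniformly in $a$,
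$$n^{d/2}\,\mathbb E[\varphi_-(\ell-a)\mid\mathcal H]=\phi_\Sigma(a/\sqrt n)\int\varphi_-+o(1),$$
where $\phi_\Sigma$ is the density of $N(0,\Sigma)$. This proves (b). $\square$

## B Contact Probabilities [Proof of Proposition 1]

Let $\mathcal K(A,R)$ be the event that, for some $p$,
$$f_0(\theta+\xi)\ge f_0(\theta)+p\cdot\xi-A(\xi)+|\xi|-R/n\qquad\text{for all }\xi\in U.$$
The positive term $|\xi|$ requires an approximate corner at $\theta$. We state three lemmas, deduce the proposition, and then prove the lemmas.

**Lemma 3.** *For $R\ge1$, $\mathbb E[L^N\mathbf 1_{\mathcal K(A,R)}]\le C_NR^k\Delta(A)$.*

**Lemma 4.** *For $t\ge1$ and every scale $R\ge Ct^3$,*
$$\mathbb E\big[L^N\mathbf 1_{\mathcal C(A,t)}\mathbf 1\{R\text{ regular}\}\big]\le C_NR^{N+2k}\Delta(A).$$

**Lemma 5.** *Suppose that $Q\ge\Delta(A)$, $a>0$, and $\mathbb E[L^N\mathbf 1_{\mathcal C(A,t)}]\le Qt^a$ for all $t\ge1$. Then, for all $N'$, all $t\ge1$ and every scale $R$,*
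$$\mathbb E\big[L^N\mathbf 1_{\mathcal C(A,t)}\mathbf 1\{R\text{ irregular}\}\big]\le C_{N,a,N'}\,Qt^aR^{-N'}.$$

*Proof of Proposition 1.* Put $N_1=N+k+1$ and $a=3(N_1+2k)$. Let $Q\ge\Delta(A)$ be the smallest number for which the hypothesis of Lemma 5 holds with $N_1$ in place of $N$. It is finite.

Let $H$ be a large constant. If $Ht^3\le n$, apply Lemmas 4 and 5 at a scale $R\in[Ht^3,2Ht^3]$, with $N'=1$. They give
$$t^{-a}\,\mathbb E[L^{N_1}\mathbf 1_{\mathcal C(A,t)}]\le C_H\Delta(A)+CQ/H,$$
where $C$ does not depend on $H$. If $Ht^3>n$, the same inequality holds because $1\le n^{k/2}\Delta(A)\le(Ht^3)^k\Delta(A)$. Taking $H\ge2C$ yields $Q\le C_N\Delta(A)$, for every admissible $A$.

Now split the expectation in the proposition according to $T=R$ and $2^i\le L<2^{i+1}$. Apply Lemma 5 to the form $KR2^{i+1}A$, with $t=KR$, at the irregular scale $R/2$. When $R<4$, use the bound on $Q$ directly. The contribution of this piece is at most
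$$C\,(R2^i)^N\,2^{-iN_1}\,(R2^i)^k\Delta(A)\,R^{a-N'}=C\,2^{-i}R^{N+k+a-N'}\Delta(A).$$
These bounds are summable when $N'$ is large. $\square$

*Proof of Lemma 3.* We may assume $U\ne\{0\}$ and $R\le n$, since otherwise $R^k\Delta(A)\ge1$. Put $\psi(\eta)=f_0(\theta+\eta)$ for $\eta\in U$. Call a point $\eta\in U$ with $|\eta|\le\frac14$ a *corner* if some $p_\eta\in U$ satisfies
$$\psi(\eta')\ge\psi(\eta)+p_\eta\cdot(\eta'-\eta)-2A(\eta'-\eta)+\tfrac12|\eta'-\eta|-\frac{2R}n\tag4$$
for all $\eta'\in U$ with $|\eta'|\le\frac12$.

We first claim that
$$\mathbb E[L^N\mathbf 1\{\eta\text{ is a corner}\}]\ge\mathbb E[L^N\mathbf 1_{\mathcal K(A,R)}].\tag5$$
Let $\theta'=(\theta+\eta)/|\theta+\eta|$. Define a form $A'$ on $P_{\theta'}U$ by $A'(P_{\theta'}\xi)=A(\xi)$. Since $\frac12|\xi|\le|P_{\theta'}\xi|\le|\xi|$ on $U$, the ordered eigenvalues of $A'$ dominate those of $A$. Some orthogonal map therefore takes $\theta$ to $\theta'$, $U$ to $P_{\theta'}U$, and $A$ to a form at most $A'$.

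By invariance of the weight law, it suffices to show that the event $\mathcal K(A',R)$ at $\theta'$ implies (4). Write
$$\theta+\eta'=a\big(\theta'+P_{\theta'}(\eta'-\eta)/a\big),\qquad a=(\theta+\eta')\cdot\theta'\in[\tfrac12,2].$$
Since $a$ is affine in $\eta'$, homogeneity of $f_0$ gives (4). This proves (5).

Next we bound the volume of the set of corners deterministically, by counting slopes as in Alexandrov's maximum principle. Put $\pi_\eta=p_\eta+4A\eta$. Adding (4) for two corners gives
$$(\pi_{\eta'}-\pi_\eta)\cdot(\eta'-\eta)\ge|\eta'-\eta|-4R/n.$$
So corners at distance at least $8R/n$ satisfy $|\pi_{\eta'}-\pi_\eta|\ge\frac12$.

Testing (4) at $\eta'=\eta+A^{-1}\zeta$, for all $\zeta\in U$ with $|\zeta|=\sqrt n/4$, shows that $|A^{-1}p_\eta|\le CL$. Every $\pi_\eta$ thus lies in the image under $A$ of a ball of radius $CL$. All semiaxes of this ellipsoid exceed $1$, so a $\frac12$-separated subset has at most $CL^k\det A$ points. The corners therefore have volume at most
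$$CL^k\det A\cdot(R/n)^{\dim U}\le CL^kR^k\Delta(A).$$
Integrate (5) over $\eta$ and use $\mathbb EL^{N+k}\le C_N$. $\square$

*Proof of Lemma 4.* Let $m=\lceil(t+1)/c_0\rceil$. For a large constant $C$ in the statement, $m\le R^{1/3}$, and regularity guarantees at least $2m$ negative signs in each $J_b(R)$. In each of these sets, choose $m$ negative signs uniformly at random and make them positive.

This adds $\sum_{j\in F}|w_j\cdot z|$ to $f_0(z)$, where $F$ is the chosen set. For $\xi\perp\theta$,
$$\sum_{j\in F}\big(|w_j\cdot(\theta+\xi)|-|w_j\cdot\theta|\big)\ge c_0m\sum_b\Big(|b\cdot\xi|-\frac{|\xi|}{2k}\Big)-\frac{2RM(R)}n\ge(t+1)|\xi|-\frac{CR^2}n .$$
If the old network satisfies $\mathcal C(A,t)$, the new one therefore satisfies $\mathcal K(A,CR^2)$. Moreover $L\le CRL'$, where $L'$ is the value for the new network.

Condition on the $w_j$. Suppose that a set $J_b(R)$ had $n_+$ positive and $n_-$ negative signs before the change. Each outcome in this set has $\binom{n_++m}m$ preimages, and each preimage produces it with probability $1/\binom{n_-}m$. By regularity,
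$$\binom{n_++m}{m}\Big/\binom{n_-}m\le\Big(\frac{n_++m}{n_--m}\Big)^m\le(1+CR^{-1/3})^m\le C.$$
Thus the operation sends the uniform measure, restricted to regular sign vectors, to a measure bounded by a constant times the uniform measure. Lemma 3 completes the proof. $\square$

*Proof of Lemma 5.* Let $\mathcal F$ be generated by the set $J(R)$ and the weights of its neurons. It determines whether $R$ is regular. For every $j$, draw a fresh neuron. Substitute it for neuron $j$ if either the old or the fresh neuron satisfies the inequality defining $J(R)$. Given $\mathcal F$, the resulting neurons are independent and have the original law. Hence the new network $f'$ has the law of $f$ and is independent of $\mathcal F$.

We have
$$\mathbb E[\operatorname{Lip}(f_0-f_0')\mid\text{old weights}]\le C\Big(M(R)+R+\frac RnM(n)\Big).$$
If the scale $n$ is regular, Markov's inequality shows that, with conditional probability at least $\frac12$,
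$$\operatorname{Lip}(f_0-f_0')\le Z:=C(R+M(R)).$$
In that case $L\le(1+Z)L'$, and $\mathcal C(A,t)$ for $f$ implies $\mathcal C(A,t+Z)$ for $f'$. Since $Z$ is $\mathcal F$-measurable, the expectation in the lemma is at most
$$2Q\,\mathbb E\big[(1+Z)^N(t+Z)^a\mathbf 1\{R\text{ irregular}\}\big]+\mathbb E\big[L^N\mathbf 1\{n\text{ irregular}\}\big].$$
All moments of $Z/R$ are bounded. Apply Cauchy–Schwarz and (1) to both terms. For the second term, also use $R\le n$ and $Q\ge n^{-k/2}$. $\square$

## C Upper Bounds [Proof of Proposition 2]

The proposition is trivial when $\lambda=2$, so assume $\lambda=\epsilon\sqrt n$.

### C.1 An optimal attack forces a contact

Fix $g\in\mathbb Z^d$ with $g\cdot\theta\neq0$, and let $i_0$ maximize $|g_i|$. Put
$$G=\frac{|g|}{\sqrt n}+\frac{\sqrt n}{|g|},\qquad\kappa_i=G\Big(\frac{|g|}{|g_i|}\Big)^\alpha\quad\text{for }g_i\ne0 .$$
For $i_0\in I\subseteq\operatorname{supp}g$, let $V$ be the space of vectors supported on $I$ and orthogonal to $g$. Define a form on $U=P_\theta V$ by
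$$A_{g,I}(P_\theta v)=\frac{\sqrt n}\epsilon\sum_{i\in I}\kappa_iv_i^2\ \ge\ \sqrt n\,G|v|^2\qquad(v\in V).$$

The coordinates $(v_i)_{i\in I\setminus\{i_0\}}$ parametrize $V$ with bounded distortion, and $\kappa_{i_0}$ is the smallest coefficient. The Jacobian of $P_\theta$ on $V$ is $\operatorname{dist}(\theta,V)$. Hence
$$\Delta(A_{g,I})\le\frac C{\operatorname{dist}(\theta,V)^2}\prod_{i\in I\setminus\{i_0\}}\frac{\kappa_i}\lambda .\tag6$$

**Lemma 6.** *Suppose that $T\le n$ and that $D_\theta$ contains the direction of an optimal attack with multiplier $p$. If rounding the coordinates of $p$ toward zero gives $g$, then $\mathcal C(CTLA_{g,I},CT)$ holds.*

*Proof.* Write $A=A_{g,I}$. Attacks have norm at most $3/2$. By homogeneity, the direction $z\in D_\theta$ of the attack minimizes $f$ over an $\ell_r$ ball of radius $\epsilon'\ge\epsilon/2$, centered at $z+\epsilon's$, with $s$ as in (2).

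Put $F(z')=f(z')-p\cdot z'$. This function is homogeneous, vanishes at $z$, and differs from $f_0$ by a linear function. Also,
$$\operatorname{Lip}(F)\le2\sqrt nL,\qquad\operatorname{Lip}(f)\le C\sqrt nLG.$$
On the convex set $\{z':\theta\cdot z'\ge\frac12,\ |P_\theta z'|\le\rho\}$, the neurons outside $J(1+2n\rho)$ keep the sign they have at $z$, so they cancel in $F$. By Lemma 1(a),
$$F\text{ is }C(T+n\rho)\text{-Lipschitz on this set.}\tag7$$
In particular, $|F(\theta)|\le CT/n$.

Take $v\in V$ with $|v|\le c$, where $c$ is a small constant. Change its coordinate $i_0$ to obtain $v'\perp p$. Since $p\cdot v=(p-g)\cdot v$, we have $\delta:=|v'-v|\le d|v|/|g|$.

We claim that the Euclidean distance from $z+v'$ to the ball is at most
$$\frac C{\epsilon'}\sum_{i\in I}\Big(\frac{|g|}{|g_i|}\Big)^\alpha v_i'^2 .$$
If $|v'|>\epsilon'$, this is clear because $z$ is in the ball. Otherwise, expand $\|s-v'/\epsilon'\|_r^r$. The linear term vanishes by (2). For $r\le2$, use
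$$|a+b|^r\le|a|^r+r\operatorname{sgn}(a)|a|^{r-1}b+C|a|^{r-2}b^2\qquad(a\neq0),$$
together with $|s_i|^{r-2}=(h(p)/|p_i|)^\alpha\le C(|g|/|g_i|)^\alpha$. For $r>2$, the second derivatives are bounded and $\alpha=0$. Radial projection onto the ball proves the claim.

By optimality of $z$, it follows that
$$F(z+v')=f(z+v')-f(z)\ge-CLA(P_\theta v).$$
The segment from $z+v'$ to $\theta+v$ has length at most $1/n+\delta$. By (7), $F$ changes along it by at most
$$C\big(\tfrac1n+\delta\big)\big(T+n|P_\theta v|+n\delta\big)\le C\big(T/n+|P_\theta v|+Tn\delta^2+n\delta|v|\big).$$
Both $n\delta^2$ and $n\delta|v|$ are at most $Cn|v|^2/|g|\le CA(P_\theta v)$. Therefore
$$F(\theta+v)\ge-C\big(TLA(P_\theta v)+|P_\theta v|+T/n\big).\tag8$$

Finally, let $\xi=P_\theta v$ for an arbitrary $v\in V$. If $|v|\le c/2$, write $\theta+\xi=a(\theta+v/a)$ with $a=1-\theta\cdot v\in[\frac12,2]$, and apply (8) and homogeneity. If $|v|>c/2$, then
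$$F(\theta+\xi)-F(\theta)\ge-2\sqrt nL|v|\ge-CLA(\xi).$$
Both cases give the required inequality. $\square$

### C.2 Summing over multipliers

Both bounds in Proposition 2 are at least $cn^{-k/2}$. We may therefore discard the events $\Omega^c$ and $\{T>n\}$. We also discard the null set of $\theta$ that are orthogonal to a nonzero integer vector. Let $\Delta_g(\theta)=\min_I\Delta(A_{g,I})$ for $g\ne0$, and let $\Delta_0=1$.

Suppose $X(\theta)=1$, and round the multiplier to $g$. If $g\neq0$, the contact event of Lemma 6 holds for the minimizing $I$. This event lies in $\mathcal H$. By (3), we also have $|\ell+\nabla f_0(\theta)-g|\le CT$. By Lemma 2(a), the conditional probability of the last inequality is at most
$$C(TL)^{3d+1}n^{-d/2}(1+|g|/\sqrt n)^{-2d-1}.$$
Proposition 1 now gives
$$\mathbb E[T^NX(\theta)]\le C_Nn^{-d/2}\sum_{g\in\mathbb Z^d}(1+|g|/\sqrt n)^{-2d-1}\Delta_g(\theta).\tag9$$

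Fix $g\neq0$, and let the index $i$ range over $i\ne i_0$. Put $\mu_i=\min(1,\kappa_i/\lambda)$, with $\mu_i=1$ if $g_i=0$, and put $\beta=g\cdot\theta/|g|$. We have $\operatorname{dist}(\theta,V)\ge|\beta|$, and $\operatorname{dist}(\theta,V)\ge|\theta_i|$ whenever $i\notin I$. Apply (6) to $I_0=\{i_0\}\cup\{i:\mu_i<1\}$ and to each set $I_0\setminus\{i\}$. This gives
$$\Delta_g(\theta)\le\frac{C\prod_i\mu_i}{\beta^2+\max_i\mu_i\theta_i^2}\le\frac{C\prod_i\mu_i}{\beta^2+\prod_i(\mu_i\theta_i^2)^{1/k}}.\tag{10}$$

The right side is homogeneous in $\theta$, so we may integrate it over the shell $\frac12\le|\theta|\le1$. Use the linear coordinates $(\beta,(\theta_i)_{i\ne i_0})$, which have bounded distortion. Integrating out $\beta$ leaves $C\prod_i\mu_i^\omega|\theta_i|^{-1/k}$. This is integrable when $k\ge2$. When $k=1$, it is integrable over $|\theta_i|\ge c$, and on the rest of the shell we have $|\beta|\ge c$. In all cases,
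$$\int\Delta_g\,d\theta\le C\prod_i\mu_i^\omega .$$

Now sum over the vectors with $\|g\|_\infty=m\ge1$. For them, $mG\le C\sqrt n(1+m/\sqrt n)^2$. If $g_i\ne0$, then
$$\mu_i^\omega\le CG\min\big(1,\lambda^{-1}(|g_i|/m)^{-\alpha}\big)^\omega.$$
Compare the sum over each coordinate with the integral defining $\Phi$. The terms with $g_i=0$ are absorbed because $\sqrt n\,\Phi\ge1$. We obtain
$$\sum_{\|g\|_\infty=m}\prod_i\mu_i^\omega\le C(\sqrt n\,\Phi)^k(1+m/\sqrt n)^{2k}.$$
The integral of (9) is thus at most
$$C_N\Phi^k\,n^{-1/2}\sum_{m\ge0}(1+m/\sqrt n)^{-3}\le C_N\Phi^k.$$

For $X_\tau$, note that $|g\cdot\theta-f(z)/|z||\le\sqrt d+|p|/n\le C$, while $\tau\sqrt n\ge n^{1/4}$. So only vectors with $|g\cdot\theta|\ge\tau\sqrt n/2$ occur in (9). Over this set of $\theta$, the integral of (10) is at most $C\frac{|g|}{\tau\sqrt n}\prod_i\mu_i$. Repeat the summation with $\omega$ replaced by $1$. Since $r>3/2$ means $\alpha<1$, the integral replacing $\Phi$ is $\asymp1/\lambda$. The exponent $-3$ becomes $-2$, and the total is at most $C_N\lambda^{-k}/\tau$. $\square$

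## D Lower Bounds [Proofs of Theorems 1 and 2]

### D.1 From volume to patterns

Let $\mathcal X$ be a random set of inputs in the shell $\frac34\le|x|\le1$, all labeled $+1$. Their attacks have norm at least $\frac14$. Let $\mathcal X_\theta$ consist of the inputs in $\mathcal X$ that have an optimal attack with direction in $D_\theta$. Put $Y(\theta)=\mathbf 1\{\mathcal X_\theta\ne\emptyset\}$.

**Lemma 7.** *Let $\Gamma\ge1$ and $W,W'>0$ be deterministic. Suppose that*

1. *$\operatorname{vol}(\mathcal X_\theta)\le CT^{2k}\Gamma n^{-k}$ for almost every $\theta$ with $T\le n$;*
2. *$\mathbb E\operatorname{vol}(\mathcal X)\ge c\Gamma W$;*
3. *$\int\mathbb E[T^{4k+d}Y]\,d\theta\le CW'$.*

*Then the attacks on $\mathcal X$ have at least $cn^kW^2/W'$ patterns in expectation.*

*Proof.* The first assumption also holds, trivially, when $T>n$. Since $\operatorname{vol}(\mathcal X)\le Cn^k\int\operatorname{vol}(\mathcal X_\theta)\,d\theta$, we obtain $\int\mathbb E[T^{2k}Y]\,d\theta\ge cW$. By Cauchy–Schwarz,
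$$\int\mathbb E[T^{-d}Y]\,d\theta\ge cW^2/W'.$$
Fix a pattern and a unit vector $z$ having it. By Lemma 1(c), the $\theta$ for which this pattern occurs in $D_\theta$ contribute at most
$$C\int(1+n|P_\theta z|)^{-d}\,d\theta\le Cn^{-k}$$
to $\int T^{-d}Y\,d\theta$. Sum over the patterns of the attacks on $\mathcal X$. $\square$

### D.2 Attacks with a prescribed margin

Let $1<r<\infty$, $\lambda^{-1/2}\le\tau\le1$, and $\nu=(1,\dots,1)/\sqrt d$. Choose $C_2$ with $\mathbb P(L\le C_2)\ge\frac12$, and put $H=100dC_2$. By Lemma 2(b), applied to disjoint balls of radius $\rho_0$, the event
$$\Omega_1=\{L\le C_2,\ |\ell-H\sqrt n\,\nu|\le\sqrt n\}$$
has probability at least $c$. On this event, all subgradients of $f$ lie in the ball of radius $C_2\sqrt n$ about $H\sqrt n\,\nu$. There $h$ is smooth, with $\nabla^2h=O(n^{-1/2})$ and $\nabla^3h=O(n^{-1})$.

Let $\tilde f(x)=\min_{x+\epsilon B_r}f$. On $\Omega_1$, let $\mathcal X$ be the part of the shell where $\tau\sqrt n\le\tilde f\le2\tau\sqrt n$. Off $\Omega_1$, let it be empty. We work on $\Omega_1$ below.

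**Volume of $\mathcal X$.** The function $\tilde f/(H\sqrt n)$ is $2$-Lipschitz. On the unit ball it is within $1/100$ of $\nu\cdot x-\epsilon h(\nu)$, and $\epsilon h(\nu)\le\frac12$. Consider the segments $x_0+[-0.1,0.1]\nu$, where $\nu\cdot x_0=\epsilon h(\nu)$ and $0.85\le|x_0|\le0.9$. They lie in the shell, and their centers form a set of $k$-dimensional volume at least $c$. Along each segment, $\tilde f$ takes all values in $[0,2\sqrt n]$. Hence $\operatorname{vol}(\mathcal X)\ge c\tau$.

**Volume of $\mathcal X_\theta$.** Assume $T\le n$ and $\mathcal X_\theta\ne\emptyset$. Put $g=\nabla f(\theta)$, and let $Q=\epsilon P_\theta\nabla^2h(g)P_\theta$, viewed as an operator on $\theta^\perp$. By (2), (3) and Taylor's formula, every $x\in\mathcal X_\theta$ satisfies
$$P_\theta x=\epsilon P_\theta\nabla h(g)+QP_\theta(p-g)+O(T^2/n),\qquad|p-g|\le CT.$$

The operator $Q$ is positive semidefinite and has norm at most $C\lambda/n$. Since $\mathcal X_\theta\ne\emptyset$, we have $|g\cdot\theta|=|f(\theta)|\le C\tau\sqrt n$. Homogeneity of $h$ gives $\nabla^2h(g)g=0$, so
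$$(P_\theta g)^\top Q(P_\theta g)=\epsilon(g\cdot\theta)^2\,\theta^\top\nabla^2h(g)\theta\le C\lambda\tau^2.$$
If $|P_\theta g|\ge|g|/2$, the smallest eigenvalue of $Q$ is therefore at most $C\lambda\tau^2/n$. Otherwise $\tau\ge c$, and the same conclusion is trivial.

Since $\lambda\tau^2\ge1$, the set $P_\theta\mathcal X_\theta$ lies in a box with one side $CT^2\lambda\tau^2/n$ and $k-1$ sides $CT^2\lambda/n$. The first two assumptions of Lemma 7 thus hold with
$$\Gamma=\lambda^k\tau^2,\qquad W=\lambda^{-k}/\tau.$$

For $r>\frac32$, we have $Y\le X_\tau$, so Proposition 2 allows $W'=W$. This proves the lower bound in Theorem 2. For any $1<r<\infty$, we may take $\tau=\lambda^{-1/2}$ and $W'=\Phi^k$. Then
$$\mathbb E\,\Pi\ge cn^k\lambda^{-2k\omega}\Phi^{-k}.$$
This proves the lower bound in Theorem 1 for $r_d\le r<\infty$, and for all $1<r<\infty$ when $\lambda=2$.

### D.3 Attacks near a tip of the ball

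Let $1<r<r_d$ and $\lambda=\epsilon\sqrt n>2$. Then $r<\frac32$ and $\alpha>1$. Put $\delta=\lambda^{-1/\alpha}$. Note that $\delta\sqrt n\ge n^{(1-1/\alpha)/2}$, which tends to infinity.

Let $\mathcal X$ consist of the inputs in the shell for which every optimal attack and multiplier satisfy, in the notation of (2),
$$p_d\ge\sqrt n,\qquad\varsigma^{r-1}\le\delta,\qquad\text{where }\varsigma=\|(s_1,\dots,s_k)\|_r.$$

**Volume of $\mathcal X$.** Fix $x$ in the shell. Put $z_0=x-\epsilon e_d$ and $g=\nabla f(z_0)$, where $e_d$ is the last coordinate vector. The remainder
$$\mathrm{Rem}(v)=f(z_0+v)-f(z_0)-g\cdot v=\sum_ju_j\big(-\operatorname{sgn}(w_j\cdot z_0)\,w_j\cdot v-|w_j\cdot z_0|\big)_+$$
is $\mathcal H$-measurable. For $|v|\le\rho$, neuron $j$ contributes only if $|w_j\cdot z_0|\le\rho|w_j|$. This event has probability at most $C\rho$ and is independent of $|w_j|$.

The contraction inequality removes $1$-Lipschitz maps that vanish at zero from the expected supremum of an absolute Rademacher sum, at the cost of a factor $2$ (Ledoux and Talagrand, 1991, Theorem 4.12). It yields
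$$\mathbb E\sup_{|v|\le\rho}|\mathrm{Rem}(v)|\le C\sqrt n\,\rho^{3/2}.$$
Divide by $\rho^r$ and sum over dyadic $\rho\le1$, using $r<\frac32$. For some constant $C_3$, with probability at least $\frac12$ the event $\Omega$ holds and
$$L\le C_3,\qquad|\mathrm{Rem}(v)|\le C_3\sqrt n|v|^r\quad\text{for all }|v|\le1.$$

Put $H=4C_3+2$. On this event, Lemma 2(b), applied to disjoint balls of radius $\rho_0$, shows that with conditional probability at least $c\delta^k$,
$$H\sqrt n\le g_d\le2H\sqrt n,\qquad|(g_1,\dots,g_k)|\le\delta\sqrt n.$$

Suppose that all these conditions hold, and let $z$ be an optimal attack at $x$. Its multiplier satisfies $p_d\ge g_d-2C_3\sqrt n\ge\sqrt n$. Hence $s_d=(1-\varsigma^r)^{1/r}$, which gives $\varsigma^r/2\le1-s_d\le\varsigma^r$ and $|z-z_0|\le2\epsilon\varsigma\le1$. By optimality,
$$0\ge f(z)-f(z_0)\ge\epsilon\sqrt n\big((H/2-2C_3)\varsigma^r-\delta\varsigma\big)=\epsilon\sqrt n\,(\varsigma^r-\delta\varsigma).$$
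So $x\in\mathcal X$. Integrating over $x$ gives $\mathbb E\operatorname{vol}(\mathcal X)\ge c\delta^k$.

**Volume of $\mathcal X_\theta$.** Assume $T\le n$, and take two inputs in $\mathcal X_\theta$ with multipliers $p,\bar p$. By (3), the vectors $p/h(p)$ and $\bar p/h(\bar p)$ differ by at most $CT/\sqrt n$. Their first $k$ coordinates have absolute value at most $\delta$. Since $s_i=\operatorname{sgn}(p_i)|p_i/h(p)|^{1+\alpha}$,
$$|s_i-\bar s_i|\le\frac{C\delta^\alpha T}{\sqrt n}=\frac{CT}{\epsilon n}\qquad(i\le k).$$
The same bound holds for $i=d$, because $s_d$ is a Lipschitz function of the other coordinates when $\varsigma\le\delta^{1+\alpha}\le\frac12$. By (2), the set $P_\theta\mathcal X_\theta$ has diameter at most $CT/n$.

Lemma 7 applies with $\Gamma=1$, $W=\delta^k$ and $W'=\Phi^k\asymp\delta^k$. It gives $\mathbb E\,\Pi\ge cn^k\lambda^{-k/\alpha}$. This is the claimed bound, since $1/\alpha=(r-1)/(2-r)$.

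### D.4 Cases $r=1$ and $r=\infty$

Let $r=\infty$. On the event $\Omega_1$ of Section D.2, every multiplier has positive coordinates. The optimal attack at $x$ is therefore $x-\epsilon(1,\dots,1)$.

For $r=1$, define $\Omega_1$ with $\nu=e_d$. On this event every multiplier satisfies $p_d>|p_i|$ for $i<d$, so the optimal attack is $x-\epsilon e_d$.

In both cases, with probability at least $c$, the attacks cover $\frac12B_2$ and hence realize every pattern. The $w_j$ are almost surely in general position, so there are at least $2\sum_{i\le k}\binom{n-1}i\ge cn^k$ patterns (Cover, 1965). This completes the proof of Theorem 1. $\square$
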